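# Optimal Batch-Size Control for Federated Learning over Fast-Fading Channels with Unknown Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**—In wireless *federated learning* (FL), larger batches save communication rounds but lengthen each round. Yang, Wang, and Huang balanced this tradeoff in closed form for slow fading and proposed a heuristic for fast fading. We extend their optimality theorem to fast fading. Let $A$ be the number of rounds that their convergence bound requires with noiseless gradients. With known channel statistics, an explicit policy is within a factor $1+1/A$ of the least expected latency, even with integer batches and device selection. Our main result, for real-valued batches, is an algorithm that needs no channel statistics. Its excess latency over the best schedule in hindsight has order $A^{1/3}$ for finite-variance upload times, $A^{1/(2d-1)}$ for diversity order $1<d<2$, and $A/(\ln A)^{3/2}$ for Rayleigh fading. We find the limit law of this excess and prove that no causal policy attains a smaller order. Under Rayleigh fading, the right batch-size level grows as $\sqrt{\ln A}$, and every fixed level loses a constant factor.

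## I. Introduction

FL lets the devices of a mobile network train a shared model without exchanging their data. Time-sensitive applications need this training to have low *end-to-end* (E2E) latency. A synchronous round lasts until the slowest device has computed and uploaded its update, so latency depends on both processor speeds and channel states. Batch sizes regulate the length of a round as well as the number of rounds. This creates a *communication-and-computation* (C²) tradeoff.

One line of research allocates batches across heterogeneous devices [2]–[4] or tunes them together with the aggregation frequency [5]. Others optimize batch schedules under a data budget [6] or determine the time complexity of distributed optimization in order terms [7]. The closest work is by Yang, Wang, and Huang [1], who minimize E2E latency under a convergence constraint. Their main theorem [1, Theorem 2] solves a continuous relaxation for constant channels and a constant global batch size. For fast fading, they insert mean upload times into that solution, with no optimality guarantee. These means are infinite under Rayleigh fading.

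A second line of research treats random network states. Hegde *et al.* [8] adapt compression with asymptotically optimal wall-clock time. Lin and Ding [9] evaluate the time to accuracy of fixed designs through Wald's identity. In general renewal systems, Neely [11] learns the optimal price of fractional programming [10] online, assuming finite second moments. These results concern expected or long-run performance. They do not determine how closely a controller can follow the best schedule for the realized channels. Causal and non-causal scheduling are compared in [12], but for transmission energy over a fixed number of slots.

In this paper, we answer that question for batch-size control. The contributions are as follows.

- **Exact control with slow or known fading:** We solve the problem with real-valued batches for every channel sequence, keeping the number of rounds an integer (Theorem 2).
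- **Fast fading with known statistics:** We generalize the formula of [1] to every fading law with finite mean latency. The resulting policy is within a factor $1+1/A$ of every causal policy. The same guarantee holds with integer batches and device selection (Theorem 3).
- **Fast fading with unknown statistics:** One algorithm attains the optimal order of regret for every diversity order $d\ge1$. We derive its limit law and a matching converse. For finite variance, we also find the exact constant of the least expected regret (Theorem 4, the main result).

Sections II and III give the model and the convergence constraint. Sections IV and V treat known channels and fast fading, respectively. Section VI concludes, and the Appendix contains the proofs.

## II. Models and Metrics

We use the system model of [1].

### A. Federated Learning Model

A server and $K$ devices minimize a loss $F$. In round $n\ge1$, each device with $b_{k,n}>0$ starts from the global model $\overline{\mathbf w}_n$. It takes $H$ stochastic gradient steps with learning rate $\eta$ and batch size $b_{k,n}$. The server averages the results with weights $b_{k,n}/B_n$, where $B_n=\sum_k b_{k,n}$.

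The allocation $\mathbf b_n=(b_{k,n})_k$ lies in one of the sets

$$
\mathcal B_{\sf R}=[1,\infty)^K,\qquad \mathcal B_{\sf Z}=\{1,2,\dots\}^K,\qquad \mathcal B_{\sf S}=\{0,1,\dots\}^K\setminus\{\mathbf 0\}.
$$

The first is the relaxation solved in [1]. The second imposes integrality, and the third also permits device selection.

### B. Device Heterogeneity Model

Device $k$ has speed $f_k$, and one sample costs $W$ operations. It uploads $q$ bits with power $P_k$ over bandwidth $B_W$, with noise density $N_0$ and channel coefficient $h_{k,n}$. The upload and per-round latencies are

$$
T^{\sf cmm}_{k,n}=\frac{q}{B_W\log_2\!\big(1+\frac{P_k|h_{k,n}|^2}{B_WN_0}\big)},\qquad
\tau_n(\mathbf b)=\max_{k:\,b_k>0}\Big(T^{\sf cmm}_{k,n}+\frac{HWb_k}{f_k}\Big).
$$

The channel vectors have nonzero entries and are *independent and identically distributed* (i.i.d.) over rounds. Slow fading is the case of a degenerate law.

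### C. Performance Metrics

A *schedule* specifies $N$ and $\mathbf b_1,\dots,\mathbf b_N$ as functions of the channels and an independent random seed. Its convergence rate and E2E latency are

$$
\mathcal R_{\sf con}=\frac1N\sum_{n=1}^N\mathbb E\big[\|\nabla F(\overline{\mathbf w}_n)\|^2\,\big|\,\text{channels, seed}\big],\qquad T=\sum_{n=1}^N\tau_n(\mathbf b_n).
$$

## III. Analysis of Convergence with Varying Batch Sizes

This section extends the convergence constraint of [1] to global batch sizes that vary with the channels.

### A. Preliminaries

**Assumption 1 (Smooth and Bounded Loss).** The gradient $\nabla F$ is $L$-Lipschitz, and $F\ge F^*$.

**Assumption 2 (Gradient Estimation).** Mini-batches are drawn independently of one another and of the channels and seed. A batch of size $b$ gives an unbiased estimate of $\nabla F$ with variance at most $\sigma^2/b$.

### B. Convergence Analysis

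The next result follows from the argument of [1, Theorem 1].

**Theorem 1.** If $\eta LH+\eta^2L^2H(H-1)/2\le1$, then every schedule with integer batches satisfies

$$
\mathcal R_{\sf con}\le\frac\alpha N+\frac\beta N\sum_{n=1}^N\frac1{B_n},
$$

where $\alpha=\frac{2(F(\overline{\mathbf w}_1)-F^*)}{\eta H}$ and $\beta=\eta L\sigma^2\big(H+\frac{\eta LK(2H-1)(H-1)}6\big)$.

*Proof:* See Appendix A.

For a target accuracy $\epsilon$, define

$$
A=\frac\alpha\epsilon,\qquad B_0=\frac\beta\epsilon,\qquad x_n=\frac{B_n}{B_0},\qquad g(x)=1-\frac1x .
$$

**Corollary 1 (Progress Constraint).** The guarantee $\mathcal R_{\sf con}\le\epsilon$ holds whenever

$$
\sum_{n=1}^Ng(x_n)\ge A.\tag{1}
$$

For constant $B_n$, this is exactly the constraint of [1]. As there, optimality means least latency subject to this constraint. The results below hold for any $\alpha,\beta>0$, including fitted values.

## IV. Optimal Batch-Size Control with Slow or Known Fading

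We first assume that all channels are known in advance. This covers slow fading and provides the benchmark for fast fading.

### A. Problem Formulation

Let $f_\Sigma=\sum_kf_k$. From now on, $\tau_n$ and $T$ are measured in units of $t_0=HWB_0/f_\Sigma$ seconds. Put

$$
s_n=\frac1{t_0}\max_k\Big(T^{\sf cmm}_{k,n}+\frac{HW}{f_k}\Big),\qquad
a_n=\frac{\sum_kf_kT^{\sf cmm}_{k,n}}{f_\Sigma t_0},\qquad \theta_n=s_n-a_n\ge\frac K{B_0}.
$$

Under $\mathcal B_{\sf R}$, round $n$ lasts at least $s_n$. If it lasts $\tau\ge s_n$, the largest batch that device $k$ can finish is

$$
b_{k,n}=\frac{f_k}{HW}\big(\tau t_0-T^{\sf cmm}_{k,n}\big).\tag{2}
$$

These batches sum to $B_0(\tau-a_n)$. Since $g$ increases, it is optimal to use them. This is the latency equilibrium of [1]. The least latency is therefore

$$
T^*=\min_{N,\{x_n\}}\Big\{\sum_{n=1}^N(a_n+x_n):\ x_n\ge\theta_n\text{ and (1) holds}\Big\}.\tag{3}
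$$

### B. Optimal Batch-Size Control

Assign a price $\lambda=v^2\ge0$ to progress, with $v\ge0$. The least net cost of round $n$ is

$$
\varphi_n(v^2)=\min_{x\ge\theta_n}\{a_n+x-v^2g(x)\}=a_n+2v-v^2+\frac{(\theta_n-v)_+^2}{\theta_n}.\tag{4}
$$

The unique minimizer is $x=\max\{\theta_n,v\}$. We call $v$ the *level*.

**Theorem 2 (Control with Known Channels).** An integer $N$ is feasible in (3) if and only if $N>A$. For such $N$, an optimal choice is $x_n=\max\{\theta_n,\nu\}$, where $\nu\ge0$ is the least level satisfying (1). Its latency is

$$
\Psi(N)=\max_{\lambda\ge0}\Big\{\lambda A+\sum_{n=1}^N\varphi_n(\lambda)\Big\},\tag{5}
$$

and $T^*=\min_{N>A}\Psi(N)$.

Under slow fading, $\Psi(N)=Na+N\max\{\theta,N/(N-A)\}$. An optimal $N$ is then the floor or ceiling of $A/g(x^\circ)$, where

$$
x^\circ=\max\{\theta,\,1+\sqrt{1+a}\}.\tag{6}
$$

*Proof:* See Appendix B.

**Remark 1 (Rounding the Number of Rounds).** Up to rounding, $B_0x^\circ$ is the batch size of [1, Theorem 2]. Fixing it first and then rounding $N$ upward can lose a factor approaching two. For example, take $K=B_0=1$, $a=j^2-2j$, and $A=1-1/(2j)$, with an integer $j\ge3$. Then $x^\circ=j$ needs two rounds and time $2j(j-1)$. One round with $x=2j$ needs time $j^2$.

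## V. Optimal Batch-Size Control with Fast Fading

A *causal policy* $\pi$ chooses $\mathbf b_n$ from the channels of rounds $1,\dots,n$ and the seed. It stops as soon as (1) holds. Its latency is $T_\pi$, and under $\mathcal B_{\sf R}$ its *regret* is $T_\pi-T^*$.

### A. Control with Known Channel Statistics

For any of the three allocation sets $\mathcal B$, extend (4) by

$$
\varphi_n(\lambda)=\min_{\mathbf b\in\mathcal B}\Big\{\tau_n(\mathbf b)-\lambda g\Big(\sum_kb_k/B_0\Big)\Big\}.\tag{7}
$$

If $\mathbb E\varphi_1(0)=\infty$, every policy has infinite expected latency. Otherwise, the classical pricing rule of [10], [11] gives the following guarantee.

**Theorem 3 (Control with Known Statistics).** Suppose $\mathbb E\varphi_1(0)<\infty$. Then $\mathbb E\varphi_1(\lambda)=0$ has a unique positive root $\lambda^*$. Let $\pi^*$ use a minimizer of (7) at $\lambda^*$ in every round, with a fixed rule for ties. For every $A>0$,

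$$
\lambda^*A\ \le\ \inf_{\pi\ {\rm causal}}\mathbb ET_\pi\ \le\ \mathbb ET_{\pi^*}\ \le\ \lambda^*(A+1).
$$

Under $\mathcal B_{\sf R}$, this policy is $B_n=B_0\max\{\theta_n,v\}$, where $v=\sqrt{\lambda^*}>2$ is the unique solution of

$$
v=1+\sqrt{1+\mathbb Ea_1+\mathbb E\big[(\theta_1-v)_+^2/\theta_1\big]}.\tag{8}
$$

For a degenerate fading law, $\max\{\theta,v\}$ equals (6).

*Proof:* See Appendix C.

The last expectation in (8) is missing from the fast-fading rule of [1]. It accounts for the risk that an extra round contains a straggler. The fitted parameters in [1] give $A=69$ for MNIST and $A=60$ for CIFAR-10. At these values, $\pi^*$ is within $1.7\%$ of the best causal policy.

For the integer sets, (7) is solved by scanning the feasible deadlines $T^{\sf cmm}_{k,n}+jHW/f_k$ in increasing order and filling each device up to the deadline. The scan ends once the normalized deadline minus $\lambda$ exceeds the best value found.

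### B. Control with Unknown Channel Statistics

We now work with $\mathcal B_{\sf R}$. We let $A\to\infty$ with $B_0$, the devices, and the fading law fixed. This occurs, for example, when $\epsilon\to0$ and $\eta$ is reduced to keep $\beta/\epsilon$ constant.

**Assumption 3 (Fading Law).** Either $\mathbb Es_1^2<\infty$, a case we label $d>2$, or $\mathbb P(s_1>t)\sim ct^{-d}$ with $c>0$ and $1\le d\le2$. If $d>1$, the level $v$ in (8) also satisfies

$$
\mathbb P(\theta_1=v)=0,\qquad p:=\mathbb P(\theta_1<v)>0,\qquad \varphi_1(v^2)\text{ is not constant}.
$$

**Lemma 1 (Diversity Order).** Let the gains $|h_{k,1}|^2$ be independent with positive densities on $(0,\infty)$. Suppose $\mathbb P(|h_{k,1}|^2\le z)\sim\kappa_kz^d$ as $z\to0$, with $\kappa_k>0$ and $d\ge1$. Then

$$
\mathbb P(s_1>t)\sim ct^{-d},\qquad c=\sum_k\kappa_k\Big(\frac{qN_0\ln2}{P_kt_0}\Big)^d.
$$

Assumption 3 holds if $d=1$ or $K\le2B_0$.

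*Proof:* See Appendix D.

Rayleigh and Rician fading have $d=1$. Nakagami fading with shape $d$, and combining of $d$ independent Rayleigh branches, have order $d$.

The algorithm below estimates the level from the observed rounds after clipping the longest ones. Clipping is a standard device for heavy-tailed estimation [14].

> **Algorithm 1: Statistics-Free Batch-Size Control**
>
> Given $A>1$, set $R=\max\{4,\,A/(\ln A)^{3/2}\}$. For $n=1,2,\dots$:
>
> 1. Observe the current channels and compute $s_n$, $a_n$, and $\theta_n$.
> 2. Find the root $\hat v_n\ge2$ of $\sum_{i\le n}\big[\varphi_i(\hat v_n^2)-(s_i-R)_+\big]=0$.
> 3. Set $x_n=\max\{\theta_n,\hat v_n\}$ and allocate by (2) with $\tau=a_n+x_n$.
> 4. Stop if (1) holds.

The root is unique and can be found by bisection (Appendix E). Denote the latency of the algorithm by $\hat T$.

The following table defines a scale $r$ and a Lévy process $Z$.

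| Fading | Regret scale $r$ | Process $Z$ |
|---|---|---|
| $d>2$ | $A^{1/3}$ | Brownian, variance $\sigma_\varphi^2=\operatorname{Var}\varphi_1(v^2)$ |
| $d=2$ | $A^{1/3}(\ln A)^{2/3}$ | Brownian, variance $2c/3$ |
| $1<d<2$ | $A^{1/(2d-1)}$ | stable, with $\ell(z)=z$ |
| $d=1$ | $A/(\ln A)^{3/2}$ | stable, with $\ell(z)=\min\{z,1\}$ |

In the stable cases,

$$
\ln\mathbb Ee^{i\omega Z(1)}=cd\int_0^\infty\big(e^{i\omega z}-1-i\omega\ell(z)\big)z^{-d-1}\,\mathrm dz .
$$

For $d>1$, put $\mu=\mathbb Eg(\max\{\theta_1,v\})$ and $\rho=v^3\mu^3/p$. For $d=1$, put $\rho=c^{3/2}$. With $Z'$ an independent copy of $Z$, define

$$
M=\sup_{t\ge0}\big(\max\{-Z(t),Z'(t)\}-\rho t^2\big).
$$

**Theorem 4 (Optimal Regret under Fast Fading).** Under Assumption 3, the following hold as $A\to\infty$.

1. *Achievability.* The regret of Algorithm 1 satisfies $(\hat T-T^*)/r\Rightarrow M$ in distribution, and $0<M<\infty$ almost surely.
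2. *Converse.* Even among policies that know the fading law,
$$
\lim_{\delta\downarrow0}\ \limsup_{A\to\infty}\ \sup_{\pi\ {\rm causal}}\mathbb P(T_\pi-T^*\le\delta r)=0 .
$$
3. *Exact constant.* If $\mathbb Es_1^2<\infty$, then
$$
\inf_{\pi\ {\rm causal}}\mathbb E[T_\pi-T^*]\sim\gamma\,\frac{(p\,\sigma_\varphi^4A)^{1/3}}{v\mu}.
$$
Here $\gamma\approx0.79$ is the expected maximum of standard two-sided Brownian motion minus $t^2$ [15].

*Proof:* See Appendix E.

The scales have a simple interpretation for $d>1$. With hindsight, the server can move the last round by $j$ positions and gain a random-walk fluctuation of about $j^{1/\min\{d,2\}}$. Adjusting all earlier batches to compensate costs about $j^2/A$. The regret is the balance of these two terms, as in cube-root asymptotics in statistics [13].

### C. Comparison with Fixed-Level Control

Apart from rounding, the fast-fading rule of [1] is $x_n=\max\{\theta_n,\bar v\}$. Its level $\bar v$ is (6) evaluated at the mean upload times, and does not depend on $A$.

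**Corollary 2 (Loss of a Fixed Level).** Let Assumption 3 hold, and let $T_{\bar v}$ be the latency with a fixed level $\bar v>1$. The following limits hold in probability.

1. If $d>1$ and $\bar v\ne v$, then $(T_{\bar v}-T^*)/A$ tends to a positive constant.
2. If $d=1$, then $T^*\sim\hat T\sim cA\ln A$ and $\hat v_{\lceil A\rceil}\sim\sqrt{c\ln A}$. Moreover,
$$
\frac{T_{\bar v}}{T^*}\to\frac1{\mathbb Eg(\max\{\theta_1,\bar v\})}>1 .
$$

*Proof:* See Appendix F.

For example, consider $2\le K\le2B_0$ statistically identical devices in Lemma 1, with $d>1$. Then $\bar v=1+\sqrt{1+\mathbb Ea_1}$. Since $\theta_1$ is unbounded, (8) gives $\bar v<v$. The rule of [1] thus has linear regret, although the coefficient may be small. For $d=1$ its level is infinite, and part 2 applies to any fixed finite substitute.

**Remark 2 (Device Selection).** For $K\ge2$ independent Rayleigh links, the shortest upload time has tail $O(t^{-K})$ and hence finite mean. Theorem 3 with $\mathcal B_{\sf S}$ then gives expected latency $O(A)$ with integer batches. Full participation needs order $A\ln A$, even with hindsight.

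## VI. Conclusion

We have extended optimal batch-size control from constant channels to fast fading. A single price gives a factor $1+1/A$ guarantee with known statistics. Learning that price from clipped observations gives the optimal order of regret, which is set by the diversity order.

The results are analytical and relative to constraint (1). Theorem 4 concerns real-valued batches. Rounding them upward preserves (1) but adds up to $HW/\min_kf_k$ seconds per round, so our guarantee for integer batches is Theorem 3. Sharp regret with integer batches or temporally correlated fading remains open.

## Appendix

### A. Proof of Theorem 1

Condition on the channels and the seed, fix a round, and drop its index. Sums over $k$ include only active devices. Let $\mathbf w_k^{(t)}$ be the local iterates, and put

$$
\Gamma=\sum_k\frac{b_k}B\sum_{t=0}^{H-1}\mathbb E\|\nabla F(\mathbf w_k^{(t)})\|^2,\qquad
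\mathcal E=\sum_k\frac{b_k}B\sum_{t=0}^{H-1}\mathbb E\|\mathbf w_k^{(t)}-\overline{\mathbf w}\|^2 .
$$

Cauchy–Schwarz and Assumption 2 give

$$
\mathbb E\|\mathbf w_k^{(t)}-\overline{\mathbf w}\|^2\le\eta^2t\sum_{i<t}\Big(\mathbb E\|\nabla F(\mathbf w_k^{(i)})\|^2+\frac{\sigma^2}{b_k}\Big).
$$

Hence $\mathcal E\le\frac{\eta^2H(H-1)}2\big(\Gamma+\frac{K(2H-1)\sigma^2}{3B}\big)$. Using also independence across devices, the next global model satisfies $\mathbb E\|\overline{\mathbf w}^+-\overline{\mathbf w}\|^2\le\eta^2H(\Gamma+H\sigma^2/B)$.

Smoothness and the identity $2\langle y,z\rangle=\|y\|^2+\|z\|^2-\|y-z\|^2$ now yield

$$
\mathbb EF(\overline{\mathbf w}^+)-\mathbb EF(\overline{\mathbf w})\le-\frac{\eta H}2\mathbb E\|\nabla F(\overline{\mathbf w})\|^2-\frac\eta2\Gamma+\frac{\eta L^2}2\mathcal E+\frac{\eta^2LH}2\Big(\Gamma+\frac{H\sigma^2}B\Big).
$$

After substituting the bound on $\mathcal E$, the coefficient of $\Gamma$ is nonpositive by the condition on $\eta$. The noise terms sum to $\eta H\beta/(2B)$. Summing over rounds and using $F\ge F^*$ proves the claim. ∎

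### B. Proof of Theorem 2

Feasibility is equivalent to $N>A$ because $g<1$ and $g(x)\to1$ as $x\to\infty$. For feasible $\{x_n\}$ and $\lambda\ge0$, (1) and (4) give

$$
\sum_{n\le N}(a_n+x_n)\ge\lambda A+\sum_{n\le N}\varphi_n(\lambda).
$$

Take $\lambda=\nu^2$ and $x_n=\max\{\theta_n,\nu\}$. Either $\nu=0$ or (1) is tight, so equality holds. This proves optimality and (5). The minimum over $N$ exists since $\Psi(N)\ge NK/B_0$.

Under slow fading, the stated formula for $\Psi$ follows and is convex in real $N>A$. With $x=N/(N-A)$, it equals $A(a+\max\{\theta,x\})/g(x)$. This decreases for $x<\theta$. For $x>\theta$, its derivative has the sign of $x^2-2x-a$. It is therefore minimized at $x^\circ$, and convexity gives the integer minimizer. ∎

### C. Proof of Theorem 3

The progress $g$ is bounded over all allocations. Thus $\Phi(\lambda)=\mathbb E\varphi_1(\lambda)$ is finite, continuous, and concave, with $\Phi(0)>0$.

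Multiply a latency-minimizing allocation by an integer $J\ge2B_0$. Its progress becomes at least $1/2$, and its latency grows by at most a factor $J$. Hence $\Phi(\lambda)\le J\Phi(0)-\lambda/2$, and there is a unique positive root.

Every policy that stops satisfies

$$
T_\pi\ge\lambda^*\sum_{n\le N}g(x_n)+\sum_{n\le N}\varphi_n(\lambda^*),\tag{9}
$$

with equality for $\pi^*$. Each round lasts at least $1/B_0$, so $\mathbb ET_\pi<\infty$ implies $\mathbb EN<\infty$. By Wald's identity, the last sum in (9) then has mean zero. This proves the lower bound.

Under $\pi^*$, the progress increments are bounded and i.i.d., with mean $\mathbb E\tau_1/\lambda^*>0$. Thus $\mathbb EN<\infty$. The final progress is below $A+1$, so (9) gives the upper bound.

Taking expectations in (4) gives (8), whose right side is nonincreasing in $v$. For a degenerate law, put $v_0=1+\sqrt{1+a}$. If $\theta\le v_0$, then $v=v_0$ solves (8). Otherwise the right side at $v=\theta$ is $v_0<\theta$, so $v<\theta$. Both cases agree with (6). ∎

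### D. Proof of Lemma 1

The event $T^{\sf cmm}_{k,1}>t$ is

$$
|h_{k,1}|^2<\frac{B_WN_0}{P_k}\big(2^{q/(B_Wt)}-1\big),
$$

and the right side is asymptotic to $qN_0\ln2/(P_kt)$. By independence, the tail of the maximum is asymptotic to the sum of the tails. Constant shifts do not affect this.

It remains to check nondegeneracy for $d>1$. The upload times have a positive joint density. If $K=1$, then $\theta_1=1/B_0\le2<v$. If $K\ge2$, then $\theta_1$ is a maximum of nonconstant affine functions of the upload times, so it has no atoms. It equals $K/B_0<v$ where all $T^{\sf cmm}_{k,1}+HW/f_k$ coincide, so $p>0$ by continuity. Finally, $\varphi_1(v^2)\ge s_1-v^2$ is unbounded. ∎

### E. Proof of Theorem 4

Besides the classical limit theorems and maximal inequalities [16], we use four facts. In the first three, the $X_i$ are centered and i.i.d.

- **(F1)** $\mathbb P\big(\sup_{j\ge k}|X_1+\dots+X_j|/j\ge\delta\big)\le\operatorname{Var}X_1/(k\delta^2)$. This is Doob's inequality for reversed martingales.
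- **(F2)** If $\mathbb E|X_1|^{d'}<\infty$ with $1<d'<2$, then $X_1+\dots+X_n=o(n^{1/d'})$ almost surely (Marcinkiewicz–Zygmund [16]).
- **(F3)** If $\operatorname{Var}X_1<\infty$ and $\delta>0$, then $\sup_{j\ge0}(X_1+\dots+X_j-\delta j)$ has finite mean [18].
- **(F4)** A Lévy process of unbounded variation satisfies $\liminf_{t\downarrow0}Z(t)/t=-\infty$ almost surely (Rogozin [17, Theorem 47.1]).

All four processes in the table have unbounded variation, so $M>0$ by (F4). They also satisfy $\mathbb E|Z(1)|^{3/4}<\infty$. Hence $Z(t)=o(t^2)$ almost surely as $t\to\infty$, and $M<\infty$.

Below, $C$ and $c_1$ are positive constants depending only on the fixed system parameters and the fading law.

**1) Reference level and scales.** Write $\varphi_n^R(\lambda)=\varphi_n(\lambda)-(s_n-R)_+$. By (4), $\varphi_n(4)\ge\max\{0,s_n-4\}$, so $\varphi_n^R(4)\ge0$. Also,

$$
\varphi_n'(\lambda)=-g(\max\{\theta_n,\sqrt\lambda\}),\qquad
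\varphi_n''(\lambda)=-\tfrac12\lambda^{-3/2}\mathbf 1\{\theta_n^2<\lambda\}\quad\text{a.e.}\tag{10}
$$

The slope is at most $-1/2$ for $\lambda\ge4$. The root in Algorithm 1 therefore exists and is unique.

For $d>1$, take $v$ from (8) and put $m=\sqrt{rA}$. For $d=1$, let $v\ge2$ solve $\mathbb E\varphi_1^R(v^2)=0$ and put $m=r$. In that case $r=R$ for large $A$. In both cases, write

$$
u_n=\max\{\theta_n,v\},\qquad \varphi_n=\varphi_n(v^2),\qquad \mu=\mathbb Eg(u_1),\qquad p=\mathbb P(\theta_1<v).
$$

Then

$$
\varphi_n=s_n-v^2+\chi_n,\qquad \chi_n=(v-\theta_n)_++v^2/u_n\in[0,2v].\tag{11}
$$

For $d=1$, this gives $v^2=\mathbb E\min\{s_1,R\}+O(v)\sim c\ln A$, and so $\mu,p\to1$. In every case,

$$
\frac{v^3\mu^3m^2}{pAr}\to\rho,\qquad \sqrt A=o(m),\qquad m=o(A/v),\qquad r/m=o(v^2),\qquad v^2=o(r).\tag{12}
$$

Define

$$
S_N=\sum_{n\le N}\varphi_n,\qquad G_N=\sum_{n\le N}g(u_n),\qquad n_0=\lfloor A/\mu\rfloor,\qquad e_0=|G_{n_0}-A|.
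$$

Since $1/2\le g(u_n)<1$, we have $\mathbb Ee_0^2=O(A)$, and so $e_0=o_P(m)$. Since $p/v\le1-\mu\le1/v$,

$$
pA/v-1\le n_0-A\le2A/v.\tag{13}
$$

We also have the functional limit

$$
\big(S_{\lfloor mt\rfloor}/r\big)_{t\ge0}\Rightarrow Z.\tag{14}
$$

For finite variance, $m=r^2$ and this is Donsker's theorem. Otherwise, the centered sums of $\chi_n$ are $O_P(v\sqrt m)=o_P(r)$, uniformly on bounded time intervals. By (11), what remains is the sum of the $s_n$, centered by $\mathbb Es_1$ if $d>1$ and by $\mathbb E\min\{s_1,r\}$ if $d=1$. For $d<2$, we have $m\mathbb P(s_1>rz)\to cz^{-d}$. For $d=2$, this limit is zero and $mr^{-2}\mathbb E[s_1^2;s_1\le r]\to2c/3$. The stable and normal limit theorems, in Skorokhod's functional form [16], give (14).

**2) Cost of changing the number of rounds.** Put $D(N)=\Psi(N)-v^2A-S_N$, with $D(N)=\infty$ for $N\le A$. Substitute $\lambda=v^2+y$ in (5). Taylor's formula and (10) give, for $N>A$,

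$$
D(N)=\max_{y\ge-v^2}\{y(A-G_N)-Q_N(y)\}\ge0,\tag{15}
$$

where $Q_N$ is the convex function

$$
Q_N(y)=\frac{y^2}2\int_0^1\frac{(1-z)\,\#\{n\le N:\theta_n^2<v^2+zy\}}{(v^2+zy)^{3/2}}\,\mathrm dz .
$$

For $|y|\le v^2/2$, we have $Q_N(y)\le Ny^2/v^3$. Maximizing over this interval yields

$$
D(N)\ge\tfrac14\min\big\{v^3(A-G_N)^2/N,\ v^2|A-G_N|\big\}.
$$

If $|j|\ge4e_0$, then $|A-G_{n_0+j}|\ge|j|/2-e_0\ge|j|/4$. Also $n_0+j\le2A+|j|$. Therefore

$$
D(n_0+j)\ge\tfrac1{256}\min\{v^3j^2/A,\ v^2|j|\}\qquad(|j|\ge4e_0).\tag{16}
$$

Next fix $\Lambda\ge1$, and let $N=n_0+j$ with $|j|\le\Lambda m$. By (12) and (13), $N>A$ for large $A$, and $N\sim A/\mu$. Kolmogorov's inequality gives $A-G_N=-\mu j+o_P(m)$ uniformly in $j$.

Put $y=\zeta r/m$ with $\zeta$ bounded, so that $y=o(v^2)$. By the Glivenko–Cantelli theorem and Assumption 3, the count in $Q_N$ is $(p+o_P(1))N$ uniformly. By (12), the objective in (15), divided by $r$, equals

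$$
-\mu\zeta\,\frac jm-\frac{\mu^2\zeta^2}{4\rho}+o_P(1).
$$

The objective is concave in $\zeta$, so its maximizer stays bounded with probability tending to one. Hence

$$
\max_{|j|\le\Lambda m}\big|D(n_0+j)/r-\rho(j/m)^2\big|=o_P(1).\tag{17}
$$

**3) Localization of the optimum.** Define

$$
Y(j)=\big(S_{n_0+j}-S_{n_0}+D(n_0+j)\big)/r ,
$$

so that $T^*=v^2A+S_{n_0}+r\min_jY(j)$. We claim that, for large $\Lambda$,

$$
\limsup_{A\to\infty}\mathbb P\Big(\inf_{|j|>\Lambda m}Y(j)\le1\Big)\le C\Lambda^{-1/2}.\tag{18}
$$

Let $\xi_n=(s_n-r)_+$. Then

$$
|\mathbb E(\varphi_1-\xi_1)|\le\frac{Cr}m,\qquad
\operatorname{Var}(\varphi_1-\xi_1)\le\frac{Cr^2}m,\qquad
\mathbb E(\xi_1/r)^{3/4}\le\frac Cm.\tag{19}
$$

For finite variance, these follow from $m=r^2$ and $\mathbb Es_1^2<\infty$. Otherwise they follow from (11) by integrating the tail, using $m=r^d$ for $d<2$ and $r^2/m=\ln A$ for $d=2$. For $d=1$, the first mean is zero by the choice of $v$.

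Write $t=|j|/m>\Lambda$. We may assume $e_0\le m/4$, so (16) applies. Apply (F1) forward and backward from $n_0$, with $\delta=r/m$. Outside an event of probability $C/\Lambda$, every sum of $\varphi_n-\xi_n$ between $n_0$ and $n_0+j$ has absolute value at most $Crt$.

For $j>0$, (12) and (16) give $D(n_0+j)/r\ge c_1\Lambda t$ for large $A$. Since $\xi_n\ge0$, we get $Y(j)\ge(c_1\Lambda-C)t>2$.

For $j<0$, feasibility and (13) force $|j|\le2A/v$. Then (16) gives $D(n_0+j)/r\ge c_1t^2$, and

$$
Y(j)\ge c_1t^2-Ct-\Xi(t),\qquad \Xi(t)=\frac1r\sum_{(n_0-tm)_+<n\le n_0}\xi_n .
$$

Subadditivity of $z^{3/4}$ and (19) give $\mathbb E\,\Xi(t)^{3/4}\le Ct$. By Markov's inequality,

$$
\sum_{i\ge0}\mathbb P\Big(\Xi(2^{i+1}\Lambda)>\tfrac{c_1}2(2^i\Lambda)^2\Big)\le C\sum_{i\ge0}(2^i\Lambda)^{-1/2}\le C\Lambda^{-1/2}.
$$

Outside these events, $\Xi(t)\le c_1t^2/2$ for all $t>\Lambda$, so $Y(j)>2$. This proves (18).

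The walks on the two sides of $n_0$ are independent, and $Y(0)=o_P(1)$. Apply (14) and (17) on $|j|\le\Lambda m$, and then let $\Lambda\to\infty$ using (18). This gives

$$
\big(v^2A+S_{n_0}-T^*\big)/r\Rightarrow M.\tag{20}
$$

**4) Achievability.** Algorithm 1 has $x_n\ge2$, so it stops at some $\hat N\le\bar n=\lceil2A\rceil$. Continue its formulas up to round $\bar n$. The slope bound in Step 1 gives

$$
\delta_n:=|\hat v_n^2-v^2|\le\frac2n\Big|\sum_{i\le n}\varphi_i^R(v^2)\Big|.
$$

Moreover,

$$
\omega_n:=|g(x_n)-g(u_n)|\le|1/\hat v_n-1/v|\le\min\{1,\delta_n/v^2\}.
$$

Define the excess cost $\Delta_n=a_n+x_n-v^2g(x_n)-\varphi_n\ge0$. Since $x_n$ minimizes (4) at price $\hat v_n^2$, comparison with $u_n$ gives $\Delta_n\le\delta_n\omega_n$. We claim that

$$
\sum_{n\le\bar n}\omega_n=o_P(m),\qquad \sum_{n\le\bar n}\Delta_n=o_P(r).\tag{21}
$$

Suppose $d>1$. Put $\bar d=\min\{d,2\}$ and take $1<d'<\bar d$. With probability tending to one, no $s_n$ with $n\le\bar n$ exceeds $R$. By (F2), the two sums are then $O_P(A^{1/d'})$ and $O_P(A^{2/d'-1})$. On the other hand, $m\ge A^{\bar d/(2\bar d-1)}$ and $r\ge A^{1/(2\bar d-1)}$. Both inequalities

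$$
\frac1{\bar d}<\frac{\bar d}{2\bar d-1},\qquad \frac2{\bar d}-1<\frac1{2\bar d-1}
$$

are equivalent to $(\bar d-1)^2>0$. Taking $d'$ close to $\bar d$ proves (21).

Suppose $d=1$. By (19), $\mathbb E\delta_n^2\le Cr/n$. Hence

$$
\sum_{n\le\bar n}\mathbb E\omega_n\le C\sqrt{rA}/v^2=O\big(r(\ln A)^{-1/4}\big).
$$

Use $\Delta_n\le\delta_n$ for $n\le r/\ln A$, and $\Delta_n\le\delta_n^2/v^2$ afterwards. Then

$$
\sum_{n\le\bar n}\mathbb E\Delta_n\le\frac{Cr}{\sqrt{\ln A}}+\frac{Cr\ln\ln A}{\ln A}=o(r),
$$

which proves (21) in this case too.

The final progress lies in $[A,A+1)$, so

$$
|\hat N-n_0|\le2|G_{\hat N}-G_{n_0}|\le2\Big(1+e_0+\sum_{n\le\bar n}\omega_n\Big)=o_P(m).
$$

By (14) and the right continuity of $Z$ at zero, $S_{\hat N}-S_{n_0}=o_P(r)$. Consequently,

$$
\hat T=v^2\sum_{n\le\hat N}g(x_n)+S_{\hat N}+\sum_{n\le\hat N}\Delta_n=v^2A+S_{n_0}+o_P(r).\tag{22}
$$

Together with (20), this proves part 1. For $d>1$, the same argument with $\delta_n=0$ gives $(T_{\pi^*}-T^*)/r\Rightarrow M$.

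**5) Converse.** Let a causal policy stop at $N$. If $N=\infty$, its regret is infinite. Otherwise put $J=N-n_0$. Since $T_\pi\ge\Psi(N)$,

$$
(T_\pi-T^*)/r\ge Y(J)-\min_jY(j).
$$

If $|J|>\Lambda m$, the right side is at least $1-o_P(1)$ outside the event in (18). If $|J|\le\Lambda m$, compare $J$ with $J+i$ for $0\le i\le m$. Applying (17) with $\Lambda+1$ gives

$$
\frac{T_\pi-T^*}r\ge\max_{0\le i\le m}\Big\{-\frac{S_{N+i}-S_N}r-\rho(2\Lambda+1)\frac im\Big\}-o_P(1).
$$

The error terms do not depend on the policy. As $N$ is a stopping time, given $N<\infty$ the walk $(S_{N+i}-S_N)_i$ has the law of $(S_i)_i$. For $\delta<1/2$, (14) therefore gives

$$
\limsup_{A\to\infty}\sup_\pi\mathbb P(T_\pi-T^*\le\delta r)\le C\Lambda^{-1/2}+\mathbb P\Big(\sup_{0\le t\le1}\{-Z(t)-\rho(2\Lambda+1)t\}\le2\delta\Big).
$$

The last supremum is positive almost surely by (F4). Letting $\delta\downarrow0$ and then $\Lambda\to\infty$ proves part 2.

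**6) Exact constant.** Assume finite variance. By Theorem 3, the least expected regret is within $v^2$ of $\mathbb E[T_{\pi^*}-T^*]$. We show that $(T_{\pi^*}-T^*)/r$ is uniformly integrable along any sequence $A\to\infty$.

Let $c_2=1/256$ and $V_j=|S_{n_0+j}-S_{n_0}|$. Put

$$
U_1=\sup_j(V_j-c_2j^2/A),\qquad U_2=\sup_j(V_j-c_2|j|),\qquad k_0=4e_0+2 .
$$

The policy $\pi^*$ stops within $k_0$ rounds of $n_0$. Use $D\ge0$ for $|j|\le k_0$, and (16) otherwise. This gives

$$
0\le T_{\pi^*}-T^*\le v^2+2U_1+U_2+2c_2k_0^2/A .
$$

By (F3) and $\mathbb Ee_0^2=O(A)$, all terms except $2U_1$ have bounded means.

For $z\ge1$, split the range of $|j|$ at the points $2^i\sqrt z\,m$, $i\ge0$. If $U_1>zr$, then for some $i$ there is a $j$ with $|j|\le2^i\sqrt z\,m$ and $V_j>c_24^{i-1}zr$. Kolmogorov's inequality and $m=r^2$ give

$$
\mathbb P(U_1>zr)\le C\sum_{i\ge0}\frac{2^i\sqrt z\,m}{16^iz^2r^2}\le Cz^{-3/2}.
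$$

Uniform integrability follows, so $\mathbb E[T_{\pi^*}-T^*]/r\to\mathbb EM$. Brownian scaling gives $\mathbb EM=\gamma(\sigma_\varphi^4/\rho)^{1/3}$, which proves part 3. ∎

### F. Proof of Corollary 2

Put $\bar\mu=\mathbb Eg(\max\{\theta_1,\bar v\})\in(0,1)$. The fixed-level policy stops after $N\sim A/\bar\mu$ rounds almost surely.

For $d>1$, its excess costs $\Delta_n$ are bounded and i.i.d. They are positive on $\{\theta_n<v\}$, because $\bar v\ne v$ and the minimizer in (4) is unique. The law of large numbers gives $T_{\bar v}/A\to v^2+\mathbb E\Delta_1/\bar\mu$. By (20), $T^*/A\to v^2$. This proves part 1.

For $d=1$, the stable limit theorem implies $\sum_{n\le k}s_n/(k\ln k)\to c$ in probability. With (11) and $n_0\sim A$, this gives $S_{n_0}=o_P(A\ln A)$. Equations (20) and (22) then yield $T^*\sim\hat T\sim cA\ln A$. The claim on the level follows from $\mathbb E\delta_{\lceil A\rceil}^2\le Cr/A\to0$.

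Finally, round $n$ of the fixed-level policy lasts between $s_n$ and $s_n+\bar v$. Hence $T_{\bar v}\sim cA\ln A/\bar\mu$. ∎
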